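# Lower Bounds on Historical Reference in Kaisar Loop Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaisar is a structured proof language for differential dynamic logic (dL) whose nominal terms refer to named past states. We determine how much history a loop invariant must mention for two families of polynomial hybrid programs, in proofs with modality-free annotations. The $N$-th program of each family has six variables, at most one constant parameter, and $O(N)$ statements.

For the first family, the least degree of polynomial invariants is $5^{N-k}$ with $k\le N$ named states and $5^{N/(k+1)}$ with $k$ arbitrary ghost constants, up to factors polynomial in $N$. For the second family we add $\exp,\log,\sin,\cos$ to the term language. Quantifier-free invariants over nominals then need exactly $N-1$ named states, regardless of their size. For odd $N$, existential invariants need exactly $(N-1)/2$ auxiliary variables of any kind. Both resulting hierarchies of provability are strict at every level.

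## 1 Introduction

Safety proofs for cyber-physical systems often compare the present state with earlier ones. In dL [16], such comparisons are traditionally expressed with ghost variables. Bohrer and Platzer [5] automate them in the proof language Kaisar: an author names a state $s$ and later writes $s(\theta)$ for the value that $\theta$ had there. This generalizes the `old` construct of other verifiers, which reaches only one state.

The completeness proof of [5] keeps every state named. It is natural to hope for a stronger result in which a bounded number of states suffices, at least when the number of program variables is fixed. We show how far that hope fails for loop invariants. Throughout, annotations are modality-free, and history is counted separately for each invariant.

With the algebraic terms of [5], quantifier elimination can remove history from an invariant, so the question is one of cost. We give a model whose invariant has degree $N+1$ with $N$ named states. With $k$ named states, polynomial invariants need degree at least $5^{N-k}$, which is tight up to a factor $N+1$ (Theorem 4). Polynomial degree therefore requires all but $O(\log N)$ of the $N$ states. Ghosts with freely chosen values do better, and we determine their optimal degree too. Even they must number $\Omega(N/\log N)$ to reach polynomial degree.

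Later versions of dL and its prover KeYmaera X have transcendental terms [11, 18]. With elementary functions, the gap becomes one of provability. For every $k$, a model of repeated falls under linear drag has a quantifier-free invariant over $k+1$ named states, but no proof whose invariants are quantifier-free over $k$ (Theorem 10). A second strict hierarchy holds for existential invariants with arbitrary auxiliary variables. The proofs use the Ax–Schanuel theorem and no conjectures.

Section 2 presents the models and a structured proof. Section 3 defines the class of proofs we study. Sections 4 and 5 give economical proofs with algebraic and elementary terms. Section 6 proves the matching lower bounds, and Section 7 discusses related work.

## 2 Background: Differential Dynamic Logic

The dL formula $[\alpha]\phi$ says that $\phi$ holds after every run of the hybrid program $\alpha$. We use assignment $x:=\theta$, nondeterministic assignment $x:=*$, tests $?\phi$, sequencing, and repetition $\alpha^*$. An ODE $\{x'=\theta\}$ evolves for any nonnegative duration. The terms of [5] are built from variables and rationals by field operations and rational powers.

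Our running example has program variables $v=(x,z,w,\ell,t,u)$ and a constant $a$.

**Model 1** (Repeated drops). For $N\ge1$, let
$$
\begin{aligned}
\mathit{drop}_i &\equiv \{t'=1,\ u'=\rho_i\};\ ?(u=h_i);\ z:=z+t\,(w^i-\ell x^i);\ t:=0;\ u:=0\\
\alpha &\equiv w:=*;\ \ell:=*;\ z:=\ell z;\ \mathit{drop}_1;\dots;\mathit{drop}_N;\ x:=w;\ w:=0;\ \ell:=0 .
\end{aligned}
$$
The safety specification is
$$a>0\wedge x=z=w=\ell=t=u=0\ \to\ [\alpha^*](x=0\to z=0).$$

We use two instances. Here $p_i$ is the $i$-th odd prime, and $U_i(t)$ is the solution for $u$ starting from $t=u=0$.

| Instance | $\rho_i$ | $h_i$ | $U_i(t)$ |
|---|---|---|---|
| $\mathsf{Quintic}_N$ | $5t^4+p_i$ | $p_i$ | $t^5+p_it$ |
| $\mathsf{Drag}_N$ | $t-u$ | $a+i$ | $t-1+e^{-t}$ |

In $\mathsf{Drag}_N$, the variable $u$ is the distance fallen from rest under unit gravity and linear drag.

In both instances $U_i$ increases strictly from $0$ to $\infty$ on $t\ge0$. Hence
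$$\mathit{Arr}_i(\theta)\equiv \theta\ge0\wedge U_i(\theta)=h_i$$
has exactly one solution, the *arrival time* $y_i$. Put $F(x)=\sum_{i=1}^N y_ix^i$.

Let $\Pi$ be the $(x,z)$-plane of states with $w=\ell=t=u=0$, and let $\mathcal G\subset\Pi$ be the curve $z=F(x)$. The transitions of $\alpha$ from $\Pi$ are
$$(x,z)\ \longmapsto\ \bigl(w,\ F(w)+\ell\,(z-F(x))\bigr)\qquad\text{for all } w,\ell\in\mathbb R. \tag{1}$$

### 2.1 A Structured Proof

The following Kaisar proof works for both instances.

- ⟨1⟩1. Assume the precondition and unroll the loop once. The case of no iterations is immediate.
- ⟨1⟩2. Execute the first iteration, solving each ODE. **State** $s_i$ is the state after the $i$-th test. The context records $\mathit{Arr}_i(s_i(t))$.
- ⟨1⟩3. **Invariant:** $J_0\equiv t=0\wedge u=0\wedge z=\sum_i s_i(t)\,x^i$.
  - ⟨2⟩1. **Base case:** by ⟨1⟩2, since the first iteration starts with $x=z=0$.
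  - ⟨2⟩2. **Inductive case:** the new duration of the $i$-th drop satisfies $\mathit{Arr}_i$, so it equals $s_i(t)$. The calculation (1) restores $J_0$.
- ⟨1⟩4. Q.E.D., since $J_0$ and $x=0$ imply $z=0$.

Any formula provably equivalent to $J_0$ in this context can take its place. All our upper bounds arise in this way.

## 3 Loop Proofs in Kaisar

We consider Kaisar proofs whose stated facts and invariants contain no modalities. A call to `auto` counts as the rule applications it performs. We prove the lower bounds for a more permissive calculus, which groups Kaisar's rules by their effect on the loop.

**Definitions.** Nominals commute with term operations, so we treat the components of $s(v)$ as variables and **state** $s$ as copying $v$ into them. This is the meaning specified by nominal term correspondence in [5]. We read assignments as equations rather than delayed substitutions, and move modality-free succedent formulas into the context $\Gamma$ by negation.

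A *loop goal* has the form $\Gamma\vdash[\beta;\alpha^*]\phi$, where $\Gamma$ and $\phi$ are modality-free and $\beta$ is a possibly empty final segment of $\alpha$. A *side goal* is a sequent without $\alpha^*$. For the lower bounds, every valid side goal is an axiom. Loop goals are derived by four rules.

- **step.** From $\Gamma\vdash[\beta_1^+]\exists c\,(\Gamma_1\vee\dots\vee\Gamma_m)$ and all $\Gamma_j\vdash[\beta_2;\alpha^*]\phi$, infer $\Gamma\vdash[\beta_1;\beta_2;\alpha^*]\phi$. Here $\beta_1$ may be empty, $\beta_1^+$ is $\beta_1$ with fresh **state** statements inserted, and $c$ is a tuple of fresh *ghost variables*.
- **post.** From $\Gamma\vdash\forall v\,(\phi_1\wedge\dots\wedge\phi_m\to\phi)$ and all $\Gamma\vdash[\beta;\alpha^*]\phi_j$, infer $\Gamma\vdash[\beta;\alpha^*]\phi$.
- **unroll.** From $\Gamma\vdash\phi$ and $\Gamma\vdash[\alpha;\alpha^*]\phi$, infer $\Gamma\vdash[\alpha^*]\phi$.
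- **inv.** Infer $\Gamma\vdash[\alpha^*]\phi$ from $\Gamma\vdash\forall v\,(J_1\wedge\dots\wedge J_m\to\phi)$ together with, for each $j$,
$$\Gamma\vdash J_j\qquad\text{and}\qquad\Gamma\vdash\forall v\,(J_1\wedge\dots\wedge J_j\to[\alpha]J_j).$$

Rule **step** covers **have**, **note**, first-order case splits, and the introduction of existential witnesses. It also covers symbolic execution of a prefix, including Hoare composition and all ODE rules. Rule **post** covers monotonicity and conjunction splitting. Rule **inv** is Kaisar's invariant chain, with $\forall v$ expressing its abstraction over bound variables.

**Measuring History.** The *invariants* of a proof are the formulas $J_j$ in its **inv** steps. The *auxiliaries* of an invariant are its bound variables and its free variables other than $v$ and $a$. An invariant is *nominal* if it is quantifier-free and all its auxiliaries are components of named states.

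A proof *uses $k$ states* if each invariant is nominal and mentions at most $k$ state names. It *uses $k$ auxiliaries* if each invariant has at most $k$ auxiliaries. Neither measure limits the number of invariants, case splits, or unrollings.

## 4 Algebraic Kaisar

**Definitions.** Let $\mathbb K$ be the field of reals denoted by variable-free terms of [5]. A *polynomial invariant of degree at most $D$* is a Boolean combination of comparisons between polynomials over $\mathbb K$ of total degree at most $D$. Radical constants thus cost nothing. Every modality-free invariant in the language of [5] is equivalent to a polynomial one with the same free variables.

History can be removed from such invariants by a standard argument. If $J(v,c)$ is safe and inductive whenever $\Theta(c)$ holds, then so is $\exists c\,(\Theta\wedge J)$. For $m$ ghosts and quantifier-free polynomial $\Theta,J$ of degree at most $d\ge2$, eliminating the quantifiers gives degree $d^{O(m)}$ [2, Theorem 14.16]. We ask what happens between keeping all the history and keeping none.

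**Examples.** Let $0\le k\le N$. In $\mathsf{Quintic}_N$, the time $y_i$ is the only real root of
$$Q_i(t)=t^5+p_it-p_i.$$
For $I\subseteq\{1,\dots,N\}$, define
$$R_I(x,z)=\prod_{\eta}\Bigl(z-\sum_{i\in I}y_ix^i-\sum_{i\notin I}\eta_ix^i\Bigr),$$
where $\eta$ ranges over all choices of a complex root $\eta_i$ of $Q_i$ for each $i\notin I$. By symmetry in those roots, $R_I$ is a polynomial over $\mathbb Q$ in $x$, $z$ and $y_I=(y_i)_{i\in I}$.

One factor defines $\mathcal G$. The imaginary part of every other factor is a nonzero polynomial in $x$. So the real zeros of $R_I$ are $\mathcal G$ and finitely many further points. Cover those points by rational boxes disjoint from $\mathcal G$. Then $z=F(x)$ holds exactly when $R_I=0$ and $(x,z)$ is in none of the boxes. We use this condition in $J_0$.

*Example 1 ($k$ states).* Take $|I|=k$ and write $s_i(t)$ for $y_i$ when $i\in I$. The degree is at most $(N+1)5^{N-k}$.

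*Example 2 ($k$ ghosts).* Partition the indices into $k+1$ blocks of size at most $n=\lceil N/(k+1)\rceil$. Let $I$ be the union of the first $k$ blocks. For each of these blocks, introduce a ghost $c_j$ equal to a primitive element of the number field generated by its arrival times. Its minimal polynomial and an isolating interval specify it in a **have** step.

Every coefficient of $R_I$ is then a rational polynomial of degree less than $5^n$ in each $c_j$. The total degree is at most
$$(N+k)5^n\le10N\cdot5^{N/(k+1)}.$$

In both examples, the real-arithmetic decision procedure closes all leaves.

## 5 Elementary Kaisar

**Definitions.** *Elementary terms* additionally allow $\exp,\log,\sin,\cos$. For definiteness, an operation applied outside its domain returns $0$. An *existential* invariant has the form $\exists g\,\psi$ with $\psi$ quantifier-free and $g$ a possibly empty tuple.

Our proofs of $\mathsf{Drag}_N$ need three facts beyond real arithmetic: the addition law of $\exp$, its strict monotonicity, and the strict monotonicity of $U_i$ on $t\ge0$. Put $d_i=a+i+1$, so that
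$$E_i:=e^{-y_i}=d_i-y_i. \tag{2}$$

**Examples.** Both savings below turn out to be optimal.

*Example 3 ($N-1$ states).* Division lets us omit one state. With $\theta=\bigl(z-\sum_{i<N}s_i(t)x^i\bigr)/x^N$, use the invariant
$$t=0\wedge u=0\wedge\bigl((x=0\wedge z=0)\vee(x\ne0\wedge\mathit{Arr}_N(\theta))\bigr).$$

*Example 4 (one ghost for two states).* For $i<j$, introduce the ghost $c=s_i(t)+s_j(t)$. By (2),
$$E_i+E_j=d_i+d_j-c,\qquad E_iE_j=e^{-c},\qquad E_i>E_j.$$
The quadratic formula gives terms for $E_i,E_j$, and hence for $y_i,y_j$, in $a$ and $c$. For odd $N$, pairing the states of Example 3 gives a quantifier-free invariant with $(N-1)/2$ auxiliaries.

## 6 Metatheory

We first show that some single invariant of any proof must define $\mathcal G$. We then recover the arrival times from that invariant by implicit differentiation.

### 6.1 The Forced Invariant

**Lemma 1** (Rigidity). *A subset of $\Pi$ that contains the origin and is closed under $\alpha$ is $\mathcal G$ or $\Pi$.*

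*Proof.* By (1), the origin reaches all of $\mathcal G$, and any point outside $\mathcal G$ reaches all of $\Pi$. ∎

The *idle run* starts at the origin and chooses $w=\ell=0$ in every iteration. Between its atomic statements, $x=z=w=\ell=0$ and $(t,u)$ is $(0,0)$, $(y_i,h_i)$ or $(0,h_i)$ for some $i$. Each of these states holds at most one arrival time.

**Lemma 2** (Forced Invariant). *Fix $a>0$ and a proof of either instance. Some invariant of the proof defines exactly $\mathcal G$ within $\Pi$, for some real values of its free auxiliaries. These values assign to each state name a state of the idle run between atomic statements.*

*Proof.* Call a loop goal $\Gamma\vdash[\beta;\alpha^*]\phi$ *live* if some valuation $\omega$ with the given $a$ satisfies three conditions:

1. $\Gamma$ holds in $\omega$, and $\omega(v)$ is the idle state at which $\beta$ remains to be executed.
2. Every named state has the values of an idle state.
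3. Some point of $\Pi$ falsifies $\phi$ when the variables outside $v$ keep their values from $\omega$.

The root is live, since $(x,z)=(0,1)$ violates the postcondition. We follow live goals upward.

**Case step.** Continue the idle run through $\beta_1^+$. The side goal provides values of $c$ that satisfy some $\Gamma_j$. The new variables do not occur in $\phi$, so that premise is live.

**Case post.** A point that falsifies $\phi$ falsifies some $\phi_j$. That premise is live.

**Case unroll.** The loop premise is live under the same valuation.

**Case inv.** The proof is finite, so we eventually reach this case. All the $J_j$ hold at the origin, and their conjunction fails somewhere on $\Pi$. Let $J_j$ be the first that fails somewhere on $\Pi$. Its predecessors hold throughout $\Pi$, so its inductive premise makes the set it defines in $\Pi$ closed under $\alpha$. By Lemma 1, this set is $\mathcal G$. ∎

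### 6.2 Degree

**Lemma 3** (Independent Quintics). *The Galois group of $Q_1\cdots Q_N$ over $\mathbb K$ contains $A_5^N$. Consequently:*

1. *For every $I$, all $5^{N-|I|}$ tuples of roots $(\eta_i)_{i\notin I}$ are conjugate over $\mathbb K(y_I)$.*
2. *The $5^N$ monomials $y^\mu$ with $\mu\in\{0,\dots,4\}^N$ are linearly independent over $\mathbb K$.*

*Proof.* The polynomial $Q_i$ is Eisenstein at $p_i$ and factors as $(t^2+t+1)(t^3+t^2+1)$ modulo $2$. Its group over $\mathbb Q$ therefore contains a 5-cycle and a transposition, and is $S_5$.

The splitting fields $L_i$ are distinct. Suppose $L_i=L_j$ with $i\ne j$. Subgroups of index five in $S_5$ are conjugate, so $\mathbb Q(y_i)\cong\mathbb Q(y_j)$. Then $p_i$ is totally ramified in $\mathbb Q(y_j)$, and $Q_j\equiv(t-r)^5\pmod{p_i}$ for some $r$. The coefficients of $t^4$ and $t$ give $5r\equiv0$ and $p_j\equiv5r^4\equiv0$, a contradiction.

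Let $G\le S_5^N$ be the group of the compositum over $\mathbb Q$, and let $H_j$ be the kernel of its $j$-th projection. For $j\ne i$, the $i$-th projection of $H_j$ is a nontrivial normal subgroup of $S_5$, so it contains $A_5$. An iterated commutator of all $H_j$ with $j\ne i$ lies in each of them. Its $i$-th projection still contains the perfect group $A_5$. Thus $G\supseteq A_5^N$.

The group over the maximal solvable extension of $\mathbb Q$ is normal in $G$ with solvable quotient, so it also contains $A_5^N$. That extension contains $\mathbb K$, which proves the main claim. Transitivity of $A_5$ gives item 1. Taking $I=\emptyset$ gives $[\mathbb K(y):\mathbb K]=5^N$, and the monomials of item 2 span this field. ∎

**Theorem 4** (Degree Trade-off). *Let $0\le k\le N$, and consider proofs of $\mathsf{Quintic}_N$ with polynomial invariants.*

1. *Among proofs that use $k$ states, the least possible degree $D$ satisfies*
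$$5^{N-k}\le D\le(N+1)\,5^{N-k}.$$
2. *Among proofs that use $k$ auxiliaries, it satisfies*
$$\frac{5^{N/(k+1)}}{8N^2}\le D\le10N\cdot5^{N/(k+1)}.$$

*Proof.* The upper bounds are Examples 1 and 2.

For the lower bounds, apply Lemma 2 with $a=1$. Let $c$ be the auxiliaries of the resulting invariant and $\bar c$ their values. On $\Pi$, its atoms compare polynomials $P\in\mathbb K[x,z,c]$ of degree at most $D$ with zero.

Some $P(x,z,\bar c)$ is nonzero and vanishes on all of $\mathcal G$. Otherwise each nonzero one has finitely many zeros on $\mathcal G$. All atoms would then have constant truth values near some point of $\mathcal G$, and the invariant would hold on an open set.

**Case $k$ states.** The values $\bar c$ lie in $\mathbb Q(y_I)$ for some $I$ with $|I|\le k$. By Lemma 3, $F$ has at least $5^{N-k}$ distinct conjugates over $\mathbb K(y_I)$. Each is a root of $P(x,z,\bar c)$, viewed as a polynomial in $z$. Hence $D\ge5^{N-k}$.

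**Case $k$ auxiliaries.** Replacing $P$ by one of its $z$-derivatives, we may assume that at $c=\bar c$ the polynomial $P$ vanishes identically on $\mathcal G$ and $P_z$ does not. Choose $x_0\in\mathbb Q$ such that $P_z(x_0,z_0,\bar c)\ne0$, where $z_0=F(x_0)$. Put $\delta=P_z\partial_x-P_x\partial_z$. Implicit differentiation along $\mathcal G$ gives
$$F^{(j)}=\frac{A_j}{P_z^{2j-1}},\qquad A_1=-P_x,\qquad A_{j+1}=P_z\,\delta A_j-(2j-1)A_j\,\delta P_z.$$
By induction, $\deg A_j\le(2j-1)D$.

By Taylor's formula, each $y_i$ is a rational linear combination of $F'(x_0),\dots,F^{(N)}(x_0)$. Using the common denominator $B_0=P_z(x_0,z,c)^{2N-1}$, we obtain
$$y_i=\frac{B_i(z_0,\bar c)}{B_0(z_0,\bar c)},\qquad B_0,\dots,B_N\in\mathbb K[z,c]\ \text{ of degree at most }(2N-1)D.$$

Consider the numbers $B_0(z_0,\bar c)^{4N}y^\mu$ for $\mu\in\{0,\dots,4\}^N$. Each is the value at $(z_0,\bar c)$ of a polynomial over $\mathbb K$ of degree less than $8N^2D$ in at most $k+1$ variables. Such values span a $\mathbb K$-space of dimension at most $(8N^2D)^{k+1}$. Lemma 3 now gives $5^N\le(8N^2D)^{k+1}$. ∎

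### 6.3 Provability

We turn to $\mathsf{Drag}_N$. We use Ax's theorem [1] in the form given by Kirby [13, Theorem 1.2 and Remark 3.4], with $C$ the field of exponentially algebraic complex numbers.

**Fact** (Ax–Schanuel). *There is a countable algebraically closed field $C\subset\mathbb C$, closed under $\exp$, with the following property. If $m\ge1$ and $b_1,\dots,b_m$ are $\mathbb Q$-linearly independent modulo $C$, then*
$$\operatorname{trdeg}_C C(b_1,\dots,b_m,e^{b_1},\dots,e^{b_m})\ge m+1.$$

Fix a real $a>0$ outside $C$. Let $V$ be a finite-dimensional $\mathbb Q$-subspace of $\mathbb C/C$; we identify numbers with their classes. Write $K_V$ for the algebraic closure in $\mathbb C$ of $C(a,b,e^b:b\in V)$, and $\tau(V)$ for its transcendence degree over $C(a)$. The Fact implies
$$\tau(V)\ge\dim V. \tag{3}$$
Let $W$ be the span of $y_1,\dots,y_N$ in $\mathbb C/C$.

**Lemma 5** (Independent Arrival Times). *The numbers $y_1,\dots,y_N$ are algebraically independent over $C(a)$. In particular, $\dim W=\tau(W)=N$.*

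*Proof.* Choose a basis $y_I$ of $W$ among the $y_i$. By (2), $K_W$ is algebraic over $C(a,y_I)$. By (3), $a$ and $y_I$ are therefore algebraically independent over $C$.

Suppose $j\notin I$. Write $y_j=\gamma+\sum_{i\in I}q_iy_i$ with $\gamma\in C$ and $q_i\in\mathbb Q$, and let $n$ be a common denominator of the $q_i$. Exponentiating and using (2) gives an identity of rational functions in $a,y_I$:
$$\Bigl(d_j-\gamma-\sum_{i\in I}q_iy_i\Bigr)^n=e^{-n\gamma}\prod_{i\in I}(d_i-y_i)^{nq_i}.$$
All the bases are linear and monic in $a$, and those on the right are distinct. By unique factorization, one $q_i$ equals $1$ and the others vanish. Moreover $\gamma=d_j-d_i=j-i$ and $e^{-n\gamma}=1$. This is impossible for $j\ne i$. ∎

We can therefore take gradients of elements of $K_W$ with respect to $y_1,\dots,y_N$, holding $C(a)$ constant. Let $E=\operatorname{diag}(E_1,\dots,E_N)$. For $b=\sum_iq_iy_i$ with $q\in\mathbb Q^N$, equation (2) gives
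$$\nabla b=q,\qquad\nabla e^b=e^bE^{-1}q. \tag{4}$$
We use the Jacobian criterion: an element is algebraic over $C(a)$ and a set of other elements exactly when its gradient lies in the span of theirs.

**Lemma 6** (Symmetry). *For every subspace $V\subseteq W$ and every $b\in W$, we have $b\in K_V$ if and only if $e^b\in K_V$.*

*Proof.* Identify $W$ with $\mathbb Q^N$, and $b$ with $q$. By (4), $b\in K_V$ means
$$q\in\operatorname{span}(V\cup E^{-1}V).$$
Likewise, $e^b\in K_V$ means $E^{-1}q\in\operatorname{span}(V\cup E^{-1}V)$, that is,
$$q\in\operatorname{span}(V\cup EV).$$
These are rank conditions over $\mathbb Q(E_1,\dots,E_N)$. The $E_i$ are algebraically independent by Lemma 5. So $E_i\mapsto1/E_i$ defines an automorphism of that field, and it exchanges the two conditions. ∎

For a tuple $c$, let $\mathrm{EL}(c)$ be the least algebraically closed subfield of $\mathbb C$ that contains $C,a,c$ and is closed under $\exp$ and all branches of $\log$. It is also closed under $\sin$ and $\cos$.

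A *step* is an inclusion $V\subset V'$ with $\dim V'=\dim V+1$. For any $b\in V'\setminus V$, the field $K_{V'}$ is the algebraic closure of $K_V(b,e^b)$. We distinguish two properties, neither of which depends on the choice of $b$.

- The step is *elementary* if $b\in K_V$ or $e^b\in K_V$.
- The step is *tied* if $b$ is algebraic over $K_V(e^b)$ and $e^b$ is algebraic over $K_V(b)$.

**Lemma 7** (Counting Tied Steps). *Suppose all $y_i$ lie in $\mathrm{EL}(c_1,\dots,c_k)$. Then there is a chain of steps $0=V_0\subset\dots\subset V_m$ with $W\subseteq V_m$ and at most $k$ tied steps. The chain begins by adjoining $c_1,\dots,c_k$ in order, skipping any already in the span.*

*Proof.* Consider all spaces $V$ reachable from the span of $c$ by finitely many elementary steps. They form a directed family, because an elementary step stays elementary or becomes trivial over a larger space. The union of their fields $K_V$ is algebraically closed and closed under $\exp$ and $\log$. So some $K_V$ contains every $y_i$, and further elementary steps adjoin the $y_i$ to $V$.

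The resulting chain has $k'\le k$ initial steps, each increasing $\tau$ by at most two. Each later step increases $\tau$ by at most one. For a tied step, the applicable bound drops by one. If $T$ steps are tied, then (3) gives
$$m\le\tau(V_m)\le m+k'-T.$$
Hence $T\le k$. ∎

**Lemma 8** (Incompressibility).

1. *If all $y_i$ lie in $\mathrm{EL}(c_1,\dots,c_k)$, then $N\le2k$.*
2. *Let $i\ne j$ and $\lambda\in C\setminus\mathbb Q$. Let $c$ list the $N-2$ arrival times other than $y_i,y_j$, followed by $y_i+\lambda y_j$. Then $\mathrm{EL}(c)$ does not contain all the arrival times.*

*Proof.* Suppose $\mathrm{EL}(c)$ contains all the arrival times. Take the chain of Lemma 7 and put $W_n=W\cap V_n$. Each step raises $\dim W_n$ by at most one, so exactly $N$ steps enlarge $W_n$.

**Case 1.** Since $\tau(W)=N$, at most $N/2$ steps increase $\tau(W_n)$ by two. Consider any other step that enlarges $W_n$, and choose $b\in W_n\setminus W_{n-1}$. By Lemma 6, either $b$ and $e^b$ both lie in $K_{W_{n-1}}$, or both are transcendental over it. In the latter case they generate an extension of transcendence degree one. Either way the step is tied, because $K_{W_{n-1}}\subseteq K_{V_{n-1}}$. Thus $N/2\le k$.

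**Case 2.** The first $N-2$ steps are tied by (2). By Lemma 5, $y_i+\lambda y_j\notin W$, so the next step does not enlarge $W_n$. Two later steps do. For each we can choose $b=qy_i+ry_j\in W_n\setminus W_{n-1}$, with $q,r\in\mathbb Q$ not both zero.

The field $K_W$ has transcendence degree one over $C(a,c)$. By (4), $b$ is algebraic over $C(a,c)$ only if $r=\lambda q$. This fails because $\lambda$ is irrational. Similarly, $e^b$ is algebraic over $C(a,c)$ only if $r/E_j=\lambda q/E_i$, which fails by Lemma 5.

Each of $b,e^b$ is therefore algebraic over $C(a,c)$ and the other, so both later steps are tied. This makes $N$ tied steps, while Lemma 7 allows $N-1$. ∎

It remains to connect formulas with these fields. The terms of a formula may be singular along $\mathcal G$, and existential witnesses need not vary smoothly. The next lemma handles both problems.

**Lemma 9** (Recovery). *Let $\psi(x,z,g)$ be quantifier-free with elementary terms and real parameters $a,c$. Suppose $\exists g\,\psi$ defines $\mathcal G$. Then there are a nonzero rational multiple $x_0$ of $1+\sqrt2$ and real values $g_0$ for $g$ such that all $y_i$ lie in $\mathrm{EL}(c,F(x_0),g_0)$.*

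*Proof.* Write $\xi=(x,z,g)$, and write each atom as a comparison with zero.

*Removing singularities.* For an assignment $\sigma$ of signs to all subterms, let $Z_\sigma$ be the set of points that realize it. The set defined by $\psi$ is a finite union of such sets. Fix one of them.

We define a function $\hat\theta$ for each subterm $\theta$, from the inside out, while shrinking an open set $O$ that starts as the whole space. Variables and constants are unchanged. For a compound term, apply its outer operation after replacing each argument $\theta'$ by $0$ if $\sigma(\theta')=0$, and by $\hat\theta'$ otherwise. Whenever $\sigma(\theta)\ne0$, shrink $O$ to the points where $\hat\theta$ has that sign.

Every argument is now identically zero or of constant nonzero sign on $O$, so every $\hat\theta$ is analytic on $O$. By the chain rule, its value and all its partial derivatives at $\xi\in O$ lie in $\mathrm{EL}(c,\xi)$. Induction on subterms gives
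$$Z_\sigma=\{\xi\in O:\hat\theta(\xi)=0\text{ whenever }\sigma(\theta)=0\}.$$

*Covering by manifolds.* Let $\mathcal R$ be the countable ring generated by the $\hat\theta$ and all their partial derivatives. Given $\xi\in Z_\sigma$, choose a longest tuple $f=(f_1,\dots,f_r)$ from $\mathcal R$ that vanishes at $\xi$ with independent gradients. Let $M_f$ be the analytic manifold of points of $O$ where $f$ vanishes with independent gradients.

Suppose $f_0\in\mathcal R$ vanishes at $\xi$. Every minor of order $r+1$ of the Jacobian of $(f,f_0)$ belongs to $\mathcal R$, and it vanishes at $\xi$ by maximality of $r$. As operators on $f_0$, these minors are vector fields tangent to $M_f$, and they span its tangent spaces near $\xi$. Iterating shows that all derivatives of $f_0$ along $M_f$ vanish at $\xi$. By analyticity, $f_0$ vanishes on $M_f$ near $\xi$.

Applying this to the finitely many equations of $Z_\sigma$ shows that $Z_\sigma$ contains a neighborhood of $\xi$ in $M_f$. There are only countably many tuples $f$. So the set defined by $\psi$ is a countable union of manifolds, each open in some $M_f$.

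*Differentiating.* The coordinate $x$ takes every real value on this union, and each manifold has countably many components. Hence $dx\ne0$ on a nonempty open part of one manifold $M\subseteq M_f$. The image of that part under $x$ is open. It therefore has a point $\xi_0=(x_0,F(x_0),g_0)$ with $x_0$ of the required form.

Complete $(f_1,\dots,f_r,x)$ by coordinate functions to a chart $\Phi$ at $\xi_0$. The Taylor coefficients of $\Phi^{-1}$ at $\Phi(\xi_0)$ are rational expressions in $\xi_0$ and the Taylor coefficients of $\Phi$. They thus lie in $\mathrm{EL}(c,\xi_0)$.

Now vary the chart coordinate $x$ near $x_0$ and hold the others fixed. The resulting curve stays in $M$, so its $z$-coordinate is $F(x)$. All derivatives of $F$ at $x_0$, and therefore all $y_i$, lie in $\mathrm{EL}(c,\xi_0)$. Finally, $x_0\in C$, so it can be omitted. ∎

**Theorem 10** (Strict Hierarchies). *Consider proofs of $\mathsf{Drag}_N$ with elementary terms.*

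1. *There is a proof that uses $k$ states if and only if $k\ge N-1$.*
2. *Every proof with existential invariants that uses $k$ auxiliaries has $k\ge N/2-1$. For odd $N$, such a proof exists if and only if $k\ge(N-1)/2$.*

*Proof.* The upper bounds are Examples 3 and 4. For the lower bounds, take the invariant and the values $\bar c$ of its free auxiliaries from Lemma 2, with our fixed $a\notin C$. Set $w=\ell=t=u=0$ and apply Lemma 9.

**Case $k$ states.** Suppose $k\le N-2$. Then there are $i<j$ such that $\bar c$ lies in the field generated by $a$ and the arrival times other than $y_i,y_j$. The invariant has no bound variables, so all arrival times lie in $\mathrm{EL}(\bar c,F(x_0))$.

Put $\lambda=x_0^{\,j-i}$. This number is algebraic, and it is irrational because every positive power of $1+\sqrt2$ is. The value $F(x_0)$ equals $x_0^i(y_i+\lambda y_j)$ plus a $C$-linear combination of the other arrival times. This contradicts Lemma 8(2).

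**Case $k$ auxiliaries.** All arrival times lie in $\mathrm{EL}(\bar c,F(x_0),g_0)$, and this tuple has at most $k+1$ entries. Lemma 8(1) gives $N\le2(k+1)$. For odd $N$, this means $k\ge(N-1)/2$. ∎

Thus $\mathsf{Drag}_{k+2}$ separates $k$ states from $k+1$, and $\mathsf{Drag}_{2k+3}$ separates $k$ auxiliaries from $k+1$. The second lower bound also applies to ghost code that runs inside the loop.

**Corollary 11** (Ghost Code). *Add $k$ ghost variables to $\mathsf{Drag}_N$, with arbitrary assignments to them before and inside the loop. Suppose the instrumented loop has a quantifier-free elementary invariant over $v$, $a$ and these ghosts that holds initially and implies the postcondition. Then $k\ge N/2-1$.*

*Proof.* Quantify the ghosts existentially. Every run of $\alpha$ extends to a run of the instrumented body, so the resulting formula is preserved by $\alpha$. It holds at the origin and implies the postcondition. By Lemma 1, it defines $\mathcal G$ within $\Pi$. Now apply Lemmas 9 and 8(1). ∎

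## 7 Related Work

Bohrer and Platzer introduced nominals in [5] and extended them to labeled reasoning in [6]. They support the advantage over `old` with examples and case studies. To our knowledge, no lower bound on the number of named states was known.

Auxiliary variables are a classical proof device [15]. Removing history variables by existential quantification is standard; see, for example, Mann et al. [14]. The closest hierarchy we know is that of Frenkel et al. [9] for prophecy steps. They also use problems with a forced invariant, but their separation uses a relational vocabulary and a set of permitted predicates chosen for each level. Beutner and Finkbeiner [4] show that hyperproperty proofs can need a growing number of prophecies. Theorem 10 fixes both the state space and the term language, allows invariants of any size, and finds exact thresholds.

Within dL, Platzer [17] compared classes of differential invariants and proved that differential cuts and auxiliary differential variables add deductive power. Platzer and Tan [18] showed that a constant number of scalar differential ghosts suffices for algebraic and analytic ODE invariants. Corollary 11 shows that no constant number of ghosts suffices for quantifier-free elementary loop invariants. Gallicchio et al. [11] separated invariants with transcendental functions from polynomial ones. Theorem 10 gives infinitely many separations within the elementary language.

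Several of our tools come from elsewhere. The dimension count in Theorem 4(2) follows the method for hard polynomials with algebraic coefficients [3, 12, 19]. Arrival times under linear drag can be expressed with the Lambert function, which is known to be non-elementary [7]. Chow [8] analyzes elementary towers for a root of $x+e^x=0$, assuming Schanuel's conjecture. Lemma 8 is a quantitative statement in that tradition: it bounds how many such values arbitrary extra parameters can supply. The manifold argument in Lemma 9 adapts Wilkie's desingularization [20]. Failure of quantifier elimination for exponential expressions is known [10], but our hierarchy needs a count of the quantifiers required.

## 8 Conclusion

Kaisar's ability to name many states has a provable benefit even for programs with six variables. For polynomial invariants of $\mathsf{Quintic}_N$, the least degree is $5^{N-k}$ with $k$ named states and $5^{N/(k+1)}$ with $k$ ghost constants, up to polynomial factors. With elementary terms, each additional state enlarges the set of theorems provable by nominal invariants. Each additional auxiliary does the same for existential invariants.

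The degree bounds do not give exponential bounds on proof text, because abbreviations and powers can compress polynomials. The provability hierarchies do not cover invariants with universal quantifiers, modalities, or further special functions. A symbol for the inverse of $U_i$, for example, would remove the need for history in $\mathsf{Drag}_N$. We do not know whether a similar hierarchy survives every finite extension by functions defined through ODEs.

## References

1. Ax. On Schanuel's conjectures. *Annals of Mathematics* 93, 1971.
2. Basu, Pollack and Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.
3. Baur and Halupczok. On lower bounds for the complexity of polynomials and their multiples. *Computational Complexity* 8, 1999.
4. Beutner and Finkbeiner. Prophecy variables for hyperproperty verification. arXiv:2206.01797, 2022.
5. Bohrer and Platzer. Toward structured proofs for dynamic logics. arXiv:1908.05535, 2019.
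6. Bohrer and Platzer. Structured proofs for adversarial cyber-physical systems. *ACM Transactions on Embedded Computing Systems*, 2021. arXiv:2107.08852.
7. Bronstein, Corless, Davenport and Jeffrey. Algebraic properties of the Lambert W function from a result of Rosenlicht and of Liouville. *Integral Transforms and Special Functions* 19, 2008.
8. Chow. What is a closed-form number? *American Mathematical Monthly* 106, 1999.
9. Frenkel, McMillan, Padon and Shoham. Simplifying safety proofs with forward-backward reasoning and prophecy. arXiv:2604.15266, 2026.
10. Gabrielov. Counterexamples to quantifier elimination for fewnomial and exponential expressions. *Moscow Mathematical Journal* 7, 2007.
11. Gallicchio, Tan, Mitsch and Platzer. Implicit definitions with differential equations for KeYmaera X. *IJCAR*, 2022. arXiv:2203.01272.
12. Heintz and Morgenstern. On the intrinsic complexity of elimination theory. *Journal of Complexity* 9, 1993.
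13. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society* 42, 2010. arXiv:0810.4285.
14. Mann, Irfan, Griggio, Padon and Barrett. Counterexample-guided prophecy for model checking modulo the theory of arrays. arXiv:2101.06825, 2021.
15. Owicki and Gries. An axiomatic proof technique for parallel programs I. *Acta Informatica* 6, 1976.
16. Platzer. Differential dynamic logic for hybrid systems. *Journal of Automated Reasoning* 41, 2008.
17. Platzer. The structure of differential invariants and differential cut elimination. *Logical Methods in Computer Science* 8(4), 2012.
18. Platzer and Tan. Differential equation invariance axiomatization. *Journal of the ACM* 67(1), 2020.
19. Shoup and Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Computational Complexity* 6, 1997.
20. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society* 9, 1996.
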